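# Polylogarithmic Guarantees for Unequal-Area Facility Layout Problems in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unequal-area facility layout problem (UAFLP) in the plane. The UAFLP asks for a placement without overlap of $n$ axis-parallel rectangles, of arbitrary widths and heights, that minimizes a nonnegatively weighted sum of the rectilinear distances between their centers. First, we give a linear programming (LP) relaxation of polynomial size and a deterministic polynomial-time algorithm whose layout costs $O(\log^4 n)$ times the LP bound. The factor does not depend on the sizes or aspect ratios of the rectangles, and the layout fits in a square whose side is within a constant factor of the smallest possible. We then show that a nearly logarithmic loss is unavoidable, assuming that random 3-CNF formulas with $\nu$ variables and $\nu\,\mathrm{polylog}\,\nu$ clauses cannot be refuted in time $\nu^{O(\log\log\nu)}$. Under this assumption, no deterministic polynomial-time algorithm has ratio $o(\log n/\log\log n)$, even for polynomially bounded integer side lengths. For such lengths, layout in the plane is then strictly harder to approximate than layout in a single row.

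**Key words:** Unequal-Area Facility Layout, Single-Row Facility Layout, Floorplanning, Approximation Algorithms, Hardness of Approximation.

## 1 Introduction

An instance of the unequal-area facility layout problem (UAFLP) specifies $n$ rectangular facilities, with widths $w_i$ and heights $h_i$, and a weight $c_{ij}\ge 0$ for each pair. The facilities must be placed in the plane without overlap, and the cost of a layout is the weighted sum of the rectilinear center-to-center distances. This is a basic model for plant layout and for VLSI floorplanning, see e.g. [2, 4]. If all the heights are equal and sufficiently large, it becomes the single-row facility layout problem (SRFLP).

For the SRFLP, Anjos and Vannelli [3] showed that a semidefinite relaxation with triangle inequalities can certify optimal layouts with up to thirty facilities. Their approach produces a layout together with a global lower bound, and the two are close in practice. In two dimensions, exact methods reach only much smaller instances, see e.g. [2, 16]. This raises two questions. Is there an efficiently computable bound for the UAFLP that is always close to the cost of an efficiently computable layout? And is the second dimension an intrinsic source of difficulty?

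Worst-case results are known for identical facilities. The SRFLP with equal lengths is the minimum linear arrangement problem. Its approximation ratio was $O(\sqrt{\log n}\log\log n)$ [7, 12] until Janfaza and Qaempanah [17] obtained $O(\sqrt{\log n})$, and Bonnet [6] showed that every constant ratio is NP-hard. For identical squares in the plane, Hansen [15] obtained $O(\log^2 n)$, Even et al. [9] obtained $O(\log n\log\log n)$, and Rotter and Vygen [20] obtained $O(\log n)$. Gupta and Sidiropoulos [14] showed that the ratio becomes polynomial if some squares are fixed in advance.

The algorithms of [9, 20] order the squares and lay them along a space-filling curve, which works because area is the only obstruction. Arbitrary rectangles behave differently. A long thin facility has almost no area, but it obstructs distant parts of the layout, and it cannot be centered near a long facility perpendicular to it. We know of no earlier polylogarithmic guarantee for arbitrary rectangles.

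In this paper we answer both questions, the second one conditionally. We give a deterministic $O(\log^4 n)$-approximation for the UAFLP, certified by a linear programming (LP) bound. It extends to rotatable facilities, to facilities of variable shape, and to square floors, provided that the floor may be enlarged by a constant factor. Under a hypothesis on refuting random 3-CNF formulas, we rule out a deterministic ratio of $o(\log n/\log\log n)$. This exceeds the ratio attainable in a single row. We do not determine the exact power of $\log n$, and we have not optimized the constants, which are large.

Several ingredients come from earlier work. Our relaxation is a spreading metric in the sense of [9], and we apply the tree embedding of [10] to it, as in [20]. The placement step uses the Beck–Fiala theorem [5]. The lower bound obtains a dense-subgraph gap from random formulas, following Feige [11], and amplifies it by products, as in [1]. Its use of incompatible size classes is inspired by the job shop constructions of [13, 19].

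The rest of the paper has four sections. In Section 2, we formulate the problem and its LP relaxation. In Section 3, we convert an LP solution into a hierarchy of clusters. In Section 4, we prove that every such hierarchy can be realized by a layout, which gives the approximation guarantee. Finally, in Section 5, we prove the conditional lower bound and compare it with the single-row case.

## 2 A Formulation of the UAFLP and its LP Relaxation

We assume that $n\ge2$, that the data are rational, and that all side lengths are positive. A *layout* is a choice of centers $z_i=(x_i,y_i)$ such that, for all $i\ne j$,
$$
|x_i-x_j|\ge \tfrac12(w_i+w_j)\quad\text{or}\quad |y_i-y_j|\ge \tfrac12(h_i+h_j). \tag{1}
$$
Its cost is $\sum_{i<j}c_{ij}\|z_i-z_j\|_1$, and OPT denotes the optimal cost.

A *scale* is a number $2^j$ with $j\in\mathbb Z$. Round every side length up to a scale. A layout of the rounded instance is a layout of the original one, and dilating a layout of the original instance by 2 gives a layout of the rounded one. Hence, in Sections 2 to 4, we may assume that all side lengths are scales.

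Define
$$
s_i:=\min\{w_i,h_i\},\qquad a_i(r):=\min\{w_i,r\}\cdot\min\{h_i,r\}.
$$
Let $Z$ be the smallest scale that is at least every side length and satisfies $Z^2\ge\sum_i w_ih_i$. If the original facilities fit in a square of side $F$, then $Z\le 4F$. Our relaxation is
$$
\begin{aligned}
\min\ & \sum_{i<j}c_{ij}d_{ij}\\
\text{s.t. }& d \text{ is a metric on } [n],\\
& d_{ij}\ge \tfrac12\min\{w_i+w_j,\ h_i+h_j\} &&\text{for all } i\ne j,\\
& \sum_{j=1}^n a_j(r)\max\{0,\,2r-d_{ij}\}\le 50r^3 &&\text{for all $i$ and all scales } r\in[\min_j s_j,\,Z].
\end{aligned}\tag{2}
$$
With one auxiliary variable for each maximum, this is an LP of size polynomial in the input length. We denote its optimal value by LP.

**Lemma 1** *The distances $d_{ij}=\|z_i-z_j\|_1$ of any layout are feasible for (2). Hence $\mathrm{LP}\le\mathrm{OPT}$.*

**Proof:** The pairwise constraints follow from (1). Facility $j$ contains a concentric rectangle of area $a_j(r)$ with both sides at most $r$. If $d_{ij}<2r$, this rectangle lies in the square of side $5r$ centered at $z_i$. These rectangles do not overlap, so their total area is at most $25r^2$. Each term $a_j(r)$ is multiplied by at most $2r$. ∎

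## 3 From the LP Relaxation to a Hierarchy of Clusters

We call a set $S$ of facilities *horizontal at scale $r$* if
$$
h_i\le r\ \text{ for all } i\in S,\qquad\text{and}\qquad \sum_{i\in S}h_i\min\{w_i,r\}\le r^2. \tag{3}
$$
The widths may be arbitrarily large. A set is *vertical at scale $r$* if (3) holds with widths and heights exchanged.

A *hierarchy* consists of a partition $\mathcal P_r$ of $\{i: s_i\le r\}$ into *clusters*, for every scale $r$, with three properties:

- Each cluster of $\mathcal P_r$ is labelled horizontal or vertical, and has that property at scale $r$.
- Each cluster of $\mathcal P_{r/2}$ is contained in a cluster of $\mathcal P_r$, and is called a *child* of that cluster.
- For large $r$ there is only one cluster.

We write $\rho_{ij}$ for the smallest scale at which $i$ and $j$ lie in the same cluster.

**Lemma 2** *Let $d$ be feasible for (2), and let $r$ be a scale. If $|S|\ge2$ and $S$ has diameter at most $r$ under $d$, then $S$ is horizontal or vertical at scale $128r$.*

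**Proof:** The pairwise constraints give $r\ge\min_j s_j$. We have $\sum_{j\in S}a_j(r)\le 50r^2$, by the last constraint of (2) if $r\le Z$, and by the definition of $Z$ otherwise.

Suppose that $w_i>2r$ and $h_j>2r$ for some $i,j\in S$. If $i\ne j$, then $d_{ij}>r$. If $i=j$, then $i$ is at distance greater than $r$ from every other facility. Both are impossible, so by symmetry we may assume that all heights in $S$ are at most $2r$. Then
$$
\sum_{j\in S}h_j\min\{w_j,128r\}\le 256\sum_{j\in S}a_j(r)\le 12800\,r^2\le(128r)^2. \qquad ∎
$$

We use the deterministic form of the theorem of Fakcharoenphol, Rao and Talwar [10]. Given a metric $d$ on $[n]$ and weights $c_{ij}\ge0$, it computes in polynomial time nested partitions $\mathcal Q_r$ of $[n]$, one for each scale $r$, whose parts have diameter at most $r$. If $r_{ij}$ is the smallest scale at which $i$ and $j$ share a part, then $\sum c_{ij}r_{ij}=O(\log n)\sum c_{ij}d_{ij}$. Only polynomially many of the partitions are nontrivial.

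**Lemma 3** *A hierarchy with $\sum_{i<j}c_{ij}\rho_{ij}=O(\log n)\,\mathrm{LP}$ can be computed in polynomial time.*

**Proof:** Apply this theorem to an optimal solution of (2). Let $\mathcal P_{128r}$ be $\mathcal Q_r$ without the singletons $\{i\}$ for which $s_i>128r$. The remaining singletons are horizontal or vertical at scale $128r$, and Lemma 2 applies to the other parts. Finally, $\rho_{ij}=128r_{ij}$. ∎

## 4 Layouts from Hierarchies

We now show that every hierarchy has a layout with $\|z_i-z_j\|_1=O(\log^3 n)\,\rho_{ij}$ for all pairs. The construction proceeds from large scales to small ones. Horizontal clusters are kept in horizontal strips, where their wide facilities can pass one another, and vertical clusters are kept in vertical strips. The direction may change at every scale, so we cannot afford to waste a constant fraction of the space each time.

Fix a hierarchy, and set
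$$
m:=\lceil\log_2 n\rceil+4,\quad M:=m(m+3),\quad E:=13M+1,\quad \beta:=16E,\quad \gamma:=1+\tfrac\beta2,\quad T:=2m\beta.
$$
Thus $2^m\ge16n$ and $T=O(\log^3n)$.

### 4.1 Rows and Their Loads

A facility is *tiny at scale $r$* if $s_i\le 2^{-m}r$. For $r\ge s_i$, let
$$
\theta_i(r):=\left(1+\tfrac1m\right)^{\min\{m,\ \log_2(r/s_i)\}}\in[1,3).
$$
This factor is a reserve that pays for a relative waste of $1/m$ per scale. If $s_i\le r/2$ and $i$ is not tiny at scale $r/2$, then
$$
\left(1+\tfrac1m\right)\theta_i(r/2)=\theta_i(r). \tag{4}
$$

A *horizontal row at scale $r$* consists of:

- an integer $\sigma$ with $1\le\sigma\le 3T$;
- $2^p$ consecutive intervals of the $x$-axis, for some $p\ge0$, called *cells*, each of length $(\sigma+\gamma)r$;
- a set of clusters of $\mathcal P_r$ labelled horizontal, each assigned to a cell.

Vertical rows are defined symmetrically. We state everything for horizontal rows, and the symmetric statements hold as well.

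For a facility $i$ in the row, let its *exit scale* $e_i\le r$ be the smallest scale such that $i$ lies in a cluster labelled horizontal at every scale from $e_i$ to $r$. There are two possibilities. If $e_i=s_i$, we call $i$ *straight*, and then $h_i=e_i\le w_i$. Otherwise $i$ lies in a cluster labelled vertical at scale $e_i/2$. We then call $i$ *turning*, and we have $w_i\le e_i/2$ and $h_i\le e_i$.

Each facility receives a *class* and a *span* $u_i$, as follows.

- A turning facility has class $e_i$ and span $u_i=2w_i$. Note that $u_i\le e_i$.
- A straight facility with $w_i\le 2^mh_i$ has class $(h_i,w_i)$. Its span is the least number of the form $\sigma2^j$, $j\in\mathbb Z$, that is at least $w_i$.
- A straight facility with $w_i>2^mh_i$ has class $(h_i,\infty)$ and span $u_i=\infty$.

All members of a class have the same exit scale, and every finite span is at most $2w_i$. The *mass* of facility $i$ is
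$$
\mu_i:=2\theta_i(r)\,h_i\min\left\{1,\frac{u_i}{\sigma r}\right\}.
$$
If the span is finite, then
$$
\mu_i\le\frac{4\theta_i(r)w_ih_i}{\sigma r}, \tag{5}
$$
with equality for turning facilities.

Each class divides the row into *blocks*. For a turning class, the blocks are the cells. For a straight class with span $u$, they are the successive runs of $\min\{2^p,\max\{1,u/(\sigma r)\}\}$ cells. The *load* $\lambda_\kappa$ of class $\kappa$ is the largest total mass of its members in one block. The load of the row is $\Lambda:=\sum_\kappa\lambda_\kappa$. For a row with one cell, this is simply the total mass.

**Lemma 4** *In a row at scale $r$:*

1. *the tiny facilities have total mass at most $r$;*
2. *every cluster has mass at most $13r$;*
3. *at most $M$ classes contain a facility that is not tiny.*

**Proof:** A straight facility has mass at most $6h_i=6s_i$. A turning facility has both sides at most $r$, so its mass is at most $12s_i$ by (5). The tiny facilities therefore have total mass at most $12n2^{-m}r\le r$.

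A facility of finite span has mass at most $12h_i\min\{w_i,r\}/r$. The same holds for a facility of infinite span that is not tiny, because then $w_i>2^mh_i>r$. The second claim follows from (3) and the first claim.

If $i$ is not tiny, then $e_i$ is one of the $m$ scales in $(2^{-m}r,r]$. Each exit scale has one turning class and $m+2$ straight classes. ∎

### 4.2 Halving and Refining a Row

Both operations use the following form of the Beck–Fiala theorem. We include its short proof.

**Lemma 5** [5] *Nonnegative rational vectors of $\ell_1$-norm at most $b$ can be divided into two groups, in polynomial time, so that in every coordinate the sum of each group is at most half the total plus $b$.*

**Proof:** Give each vector a coefficient in $[-1,1]$, initially zero. Call a vector floating if its coefficient is not $\pm1$. Call a coordinate active if the floating vectors sum to more than $b$ in it. While floating vectors remain, they outnumber the active coordinates. We can therefore move their coefficients, keeping the weighted sum fixed in all active coordinates, until another coefficient reaches $\pm1$. After a coordinate becomes inactive, its weighted sum changes by at most $2b$. The final signs define the groups. ∎

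**Lemma 6** *The clusters of a row at scale $r$ with load $\Lambda$ can be divided between two rows, keeping $\sigma$ and the cells unchanged, so that each has load at most $\Lambda/2+Er$.*

**Proof:** Associate with each cluster the vector of its masses, indexed by pairs (class, block). Apply Lemma 5 with $b=13r$. In either new row, class $\kappa$ has load at most $\lambda_\kappa/2+13r$. Use this bound for the at most $M$ classes that contain a facility that is not tiny. The other classes have total load at most $r$. ∎

To *refine* a row at scale $r$, we keep $\sigma$, cut every cell into two equal cells, and assign each child labelled horizontal to one of the two halves of its parent's cell. The result is a row at scale $r/2$. Its facilities are exactly those with $e_i<r$, and their classes and spans are unchanged. Let $\Lambda^-$ be the total load, in the original row, of the classes with exit scale less than $r$.

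**Lemma 7** *A row at scale $r$ can be refined so that the new load $\Lambda'$ satisfies $(1+1/m)\Lambda'\le\Lambda^-+Er$.*

**Proof:** The new masses $\mu_i'$ do not depend on the assignment. The facilities that are tiny at scale $r/2$ contribute at most $r/2$ to $\Lambda'$, so we ignore them for now. At most $M$ classes remain. They are of two kinds, because a finite straight span is $\sigma r$ times a power of two, and a turning span is at most $e_i\le r/2$.

*Spans at least $\sigma r$.* The blocks, viewed as intervals, do not change. By (4), $\mu_i'=\mu_i/(1+1/m)$. The new load of such a class is at most $\lambda_\kappa/(1+1/m)$ for every assignment.

*Spans at most $\sigma r/2$.* The blocks are single cells in both rows, and $\mu_i'=2\mu_i/(1+1/m)$. In each old cell, apply Lemma 5 to the vectors of new masses of the horizontal children, indexed by these classes, with $b=13r/2$. Send one group to each half of the cell. The new load of such a class is at most $\lambda_\kappa/(1+1/m)+13r/2$.

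Summing over the classes and restoring the tiny facilities gives $\Lambda'\le\Lambda^-/(1+1/m)+Er/2$. ∎

### 4.3 Drawing a Row

A *drawing* of a horizontal row is a layout of its facilities in which the $x$-coordinate of every center lies in the cell of its cluster. The facilities may extend sideways beyond their cells. The *thickness* of the drawing is the height of the smallest horizontal strip that contains all the facilities. The drawing is *local* if $\|z_i-z_j\|_1\le 6T\rho_{ij}$ whenever $i$ and $j$ belong to the same cluster of the row.

**Lemma 8** *Every row at scale $r$ with load $\Lambda$ has a local drawing of thickness at most*
$$
\left(1+\tfrac1m\right)\Lambda+\beta r.
$$

**Proof:** We use induction on the scale, for horizontal and vertical rows together. For $r<\min_i s_i$, all rows are empty.

Let $j\ge0$ be the least integer with $\Lambda/2^j\le Tr$, so that $2^j\le1+2\Lambda/(Tr)$. Applying Lemma 6 for $j$ rounds gives $2^j$ subrows, each of load at most
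$$
\Lambda/2^j+2Er\le(T+2E)r.
$$
Consider one subrow, with load $\Lambda_0$. We draw it as a stack of horizontal bands of three kinds.

**Case 1: straight classes with exit scale $r$.** Each such class receives its own band, made of shelves of height $r$. Let $u$ be its span and $\lambda$ its load. Its members have height $r$, and $\theta_i(r)=1$.

If $u\le\sigma r$, each member has mass $2u/\sigma$, so a cell contains at most $\lambda\sigma/(2u)$ members. One shelf holds $\sigma r/u$ of them inside the cell. Hence $\lceil\lambda/(2r)\rceil$ shelves suffice.

If $u>\sigma r$, each member has mass $2r$, so a block contains at most $\lambda/(2r)$ members. Center each member in its cell. Give different shelves to the members of one block, and use disjoint sets of shelves for odd and even blocks. Two centers on the same shelf are then separated by a whole block, whose length is at least $u\ge w_i$. This uses at most $\lambda/r$ shelves.

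In both cases the band has height at most $\lambda+r$. There are at most $m+2$ such bands.

**Case 2: the turning class with exit scale $r$.** Its members are the facilities of the children labelled vertical. Let $\lambda$ be its load, and put $\sigma':=\lfloor2\lambda/r\rfloor+1$. Then
$$
\lambda<\sigma' r/2\le\lambda+r/2,\qquad \sigma'\le 2(T+2E)+1\le3T.
$$
In each cell, collect the vertical children into a vertical row at scale $r/2$ with parameter $\sigma'$ and a single cell. Let $\Lambda'$ be the load of this vertical row.

All its facilities have height at most $r$. One with infinite span in the vertical row has $w_i<2^{-m}r$, and so it is tiny at scale $r/2$. The tiny facilities have total mass at most $r/2$. For the others we apply (4) and (5) in the vertical row, and equality in (5) in the horizontal subrow:
$$
\left(1+\tfrac1m\right)\Lambda'\le\frac{4\sum_i\theta_i(r)w_ih_i}{\sigma' r/2}+r\le\frac{\lambda\sigma r}{\sigma' r/2}+r\le\sigma r+r.
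$$
By induction, the vertical row has a local drawing of width at most $\sigma r+r+\beta r/2=(\sigma+\gamma)r$. Thus it can be placed entirely within the $x$-range of the original cell.

The $y$-coordinates of its centers lie in an interval of length $(\sigma'+\gamma)r/2$, and its facilities have height at most $r$. The drawings for all the cells therefore fit side by side in one band of height
$$
\lambda+\frac{(1+\gamma)r}{2}+r=\lambda+\left(2+\frac\beta4\right)r.
$$

**Case 3: classes with exit scale less than $r$.** Refine the subrow by Lemma 7 and draw the result by induction. This band has height at most $\Lambda^-+Er+\beta r/2$.

Since $m+4\le E$, the bands of the subrow have total height at most
$$
\Lambda_0+\left(m+4+E+\tfrac34\beta\right)r\le\Lambda_0+\left(2E+\tfrac34\beta\right)r. \tag{6}
$$
Stack the $2^j$ subrows. Since $4E+\frac34\beta=\beta$, the total thickness is at most
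$$
\Lambda+2^j\beta r\le\Lambda+\frac{2\beta}{T}\Lambda+\beta r=\left(1+\tfrac1m\right)\Lambda+\beta r.
$$

It remains to check locality. Two facilities with $\rho_{ii'}<r$ lie in a common child, and the inductive hypothesis applies to them. Two facilities with $\rho_{ii'}=r$ lie in the same cell of the same subrow. By (6), their distance is at most
$$
(3T+\gamma)r+(T+2E+\beta)r\le6Tr. \qquad ∎
$$

### 4.4 The Approximation Guarantee

**Theorem 1** *For every hierarchy, one can compute in polynomial time a layout that fits in a square of side $O(Z)$ and satisfies $\|z_i-z_j\|_1=O(\log^3n)\,\rho_{ij}$ for all $i\ne j$.*

**Proof:** Let $\sigma$ be the power of two in $(T/2,T]$, and put $r:=Z/\sigma$. Collect all clusters of $\mathcal P_r$ labelled horizontal in a row with one cell. By (5), the facilities of finite span have total mass at most $12Z$. Those of infinite span have total mass at most $6n2^{-m}Z\le Z$.

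By Lemma 8, the row has a local drawing of height $O(Z)$, since $\beta\le\sigma$. Its width is at most $(\sigma+\gamma)r+Z\le3Z$. Treat the clusters labelled vertical in the same way.

Pack the facilities with $s_i>r$ on shelves of width $Z$, by next fit in order of decreasing height. This uses height at most twice their total area divided by $Z$, plus their largest height [8], which is at most $3Z$.

Place the three packings side by side. If $\rho_{ij}\le r$, the distance bound follows from locality. Otherwise $\|z_i-z_j\|_1=O(Z)=O(T)\rho_{ij}$.

The number of scales between $\min_i s_i$ and $Z$ is polynomial in the input length. At each scale there are $O(n)$ nonempty rows and subrows, and we store only their nonempty cells. All masses and coordinates have polynomial bit length. Hence the running time is polynomial. ∎

Combining Lemmata 1 and 3 with Theorem 1 gives our main result.

**Theorem 2** *There is a deterministic polynomial-time algorithm that, given $n$ rectangles with arbitrary side lengths and nonnegative weights, computes a layout of cost*
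$$
O(\log^4n)\,\mathrm{LP}\le O(\log^4n)\,\mathrm{OPT}.
$$
*If the rectangles fit in a square of side $F$, then this layout fits in a square of side $O(F)$.*

The same relaxation covers two common variants. The second includes facilities with a prescribed area and a bound on the aspect ratio.

**Corollary 1** *The ratio $O(\log^4n)$ is also attained if:*

1. *every facility may be rotated by $90^\circ$; or*
2. *facility $i$ may be any axis-parallel rectangle of area $A_i$ whose longer side is at most $\ell_i$.*

*If a feasible instance prescribes a square floor of side $F$, the same ratio is attained by a layout on a square floor of side $O(F)$.*

**Proof:** In the first variant, orient each facility so that $w_i\ge h_i$. In the second, take $w_i=\ell_i$ and $h_i=A_i/\ell_i$, after replacing $\ell_i$ by $\min\{\ell_i,F\}$ if there is a floor. Round these sides up to scales.

The pairwise constraints of (2) now read $d_{ij}\ge(s_i+s_j)/2$, and $a_i(r)=\min\{w_ih_i,\,s_ir,\,r^2\}$. Dilate any feasible solution of the variant by 2. Each of its rectangles then has area and shorter side at least those of our rounded choice, so the proof of Lemma 1 still applies. Thus LP is at most twice the optimal cost of the variant, and we can use Theorem 2. ∎

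## 5 A Lower Bound on the Approximation Ratio

In a *random formula* on $\nu$ variables, every clause is an ordered triple of independent uniform literals. A randomized algorithm *refutes* random formulas with a given number of clauses if it has two properties. It never declares a satisfiable formula unsatisfiable, and for all large $\nu$ it declares a random formula unsatisfiable with probability at least $1/2$.

**Hypothesis R** *For every constant $C$, no algorithm running in time $\nu^{O(\log\log\nu)}$ refutes random formulas with $\lceil\nu\log^C\nu\rceil$ clauses.*

This strengthens the hypothesis of Feige [11], which concerns polynomial time and a linear number of clauses. At our density, sum-of-squares refutations are known to need degree $\nu/\mathrm{polylog}\,\nu$ [18].

The reduction uses very long, thin facilities, which cut the plane into horizontal gaps. Facilities of very different heights cannot use the same gap cheaply. The sequence of gaps therefore spells a word that is shared across the whole width of the layout, and a cheap layout must group the facilities by the words they need.

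### 5.1 The Instances

The notation of Section 4 is no longer in use. Assume that $\nu$ is large, and put
$$
q:=\lceil\log_2\nu\rceil,\qquad K:=\lfloor q/2^{17}\rfloor,\qquad L:=q^2,\qquad B:=48q^3.
$$
Let $t$ be the least integer with $(8/7)^t>48B^3$, so that $t=O(\log q)$. Set
$$
k:=\nu^t,\qquad N:=16^tk,\qquad H:=7^tkL.
$$

**Symbols and triples.** Let $\Sigma_1,\Sigma_2,\Sigma_3$ be disjoint copies of the set of $t$-tuples of literals. We call the elements of $\Sigma:=\Sigma_1\cup\Sigma_2\cup\Sigma_3$ *symbols*. A $t$-tuple of clauses defines a triple of symbols, whose $j$th member is the tuple in $\Sigma_j$ of the $j$th literals of those clauses. Draw $N$ triples by choosing clauses of the given formula independently and uniformly. Also give each symbol an independent uniform *word* in $[q]^L$.

**Towers.** We use two kinds of facilities:

- a *plate of color* $b\in[q]$ has width $qL$ and height $q^{-b}$;
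- a *needle* has width $qH$ and height $n^{-2}$, where $n$ is the total number of facilities.

A *wire* is a pair of facilities with positive weight. The *tower* of a word $\omega$ is a sequence of facilities divided into $L$ *segments*. Segment $p$ contains $q^{\omega_p}$ plates of color $\omega_p$, each immediately preceded by a needle of its own. The plates of a segment thus have total height 1. Consecutive facilities of the tower are joined by wires of weight $1/L$. The first needle is the *foot* of the tower.

**Gadgets.** For each of the $N$ triples, create a *gadget* consisting of three new towers, one for the word of each symbol. The foot of the first tower is the *anchor*. Join the anchor to the other two feet by wires of weight $1/(kL)$. Join it also, by a wire of weight $1/H$, to one additional needle, the *hub*, which is common to all gadgets.

This completes the instance. Since $NL\le n\le1+6NLq^q$, we have
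$$
\log n=O(q\log q),\qquad n=\nu^{O(\log\log\nu)}. \tag{7}
$$
If $b$ is the largest color used, then $q^b\le n$. We also have $qH\le n$. Multiplying all side lengths by $n^2q^b$ therefore makes them integers that are at most $n^4$.

### 5.2 Satisfiable Formulas

**Lemma 9** *If the formula is satisfiable, then for all choices of triples and words there is a layout, without rotations, of cost at most $17N$.*

**Proof:** Fix a satisfying assignment. Classify each triple by the truth values of its $3t$ literals. There are at most $7^t$ classes. A given truth value is taken by exactly $\nu$ literals, so each class uses at most $k$ symbols from each $\Sigma_j$. Subdividing the classes gives at most $2\cdot7^t$ groups, each with at most $\lceil N/7^t\rceil$ triples and at most $3k$ symbols.

First treat the needles as line segments that may coincide. Give each group a horizontal band of height $3kL$, and give each of its symbols a slot of height $L$ in that band. Give each gadget of the group its own column of width $qL$. In that column, stack the plates of each of its three towers, in order, in the slot of the corresponding symbol. Center each needle on the bottom edge of its plate, and center the hub at the bottom left corner of the arrangement.

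All towers in one slot have the same word. Consequently no needle meets the interior of a plate. The plates occupy a region of height at most $6H$ and width at most $\lceil(16/7)^tk\rceil qL\le H$.

In each gadget, the three towers cost at most 3 in total, the two wires between feet cost at most 6, and the wire to the hub costs at most 7.

Now cut the plane along each line containing needles, and insert a strip just thick enough to stack those needles at their true heights. Every wire becomes longer by at most $1/n$. A gadget has fewer than $n$ wires, each of weight at most 1, so its cost is at most 17. ∎

### 5.3 Random Formulas

We first establish one property of the triples and one property of the words.

**Lemma 10** *Suppose that the formula is random and has at least $3t^264^t\nu$ clauses. With probability $1-o(1)$, every set of at most $Bk$ symbols contains at most $12B^32^tk$ of the $N$ triples.*

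**Proof:** Put $\delta:=1/(t8^t)$, and fix three sets of literals. Consider the fraction of clauses whose $j$th literal lies in the $j$th set for all $j$. By Hoeffding's inequality, it exceeds the product of the densities of the three sets by more than $\delta$ with probability at most $e^{-6\nu}$. There are $2^{6\nu}$ choices of sets, so with probability $1-o(1)$ this happens for none of them. Fix such a formula.

Let $S\subseteq\Sigma$ with $|S|\le Bk$, and consider the probability that a drawn triple lies in $S$. Replace its $t$ clauses, one at a time, by triples of independent uniform literals. When the other $t-1$ positions are fixed, membership in $S$ requires the three literals in the current position to lie in three given sets. Each replacement therefore lowers the probability by at most $\delta$. It follows that the original probability is at most
$$
\prod_{j=1}^3\frac{|S\cap\Sigma_j|}{(2\nu)^t}+t\delta\le2B^38^{-t}.
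$$
The expected number of triples in $S$ is thus at most $2B^32^tk$. By the Chernoff bound, their number reaches $R:=12B^32^tk$ with probability at most $2^{-R}$. There are only $2^{3\cdot2^tk}$ sets of symbols. ∎

A *list system* assigns to every integer $g$ with $|g|\le2L$ a set $\mathcal L_g$ of at most $28K$ colors. It *reads* a word $\omega$ if there are integers $g_1=0,g_2,\dots,g_L$ such that
$$
\sum_{p<L}|g_{p+1}-g_p|\le2L,\qquad \omega_p\in\mathcal L_{g_p}\ \text{ for at least half of the indices } p.
$$

**Lemma 11** *With probability $1-o(1)$, no list system reads the words of $12q$ distinct symbols.*

**Proof:** There are at most $2^L\binom{3L-1}{L-1}\le16^L$ admissible sequences $(g_p)$. Since $28K/q\le2^{-12}$, a fixed list system reads a uniform word with probability at most
$$
16^L\cdot2^L\cdot(28K/q)^{L/2}\le2^{-L}.
$$
There are at most $2^{5qL}$ list systems, and $|\Sigma|=3(2\nu)^t\le2^{L/2}$ for large $\nu$. The probability of failure is therefore at most $2^{5qL}(2^{L/2}2^{-L})^{12q}=2^{-qL}$. ∎

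**Lemma 12** *If the conclusions of Lemmata 10 and 11 hold, then every layout costs more than $KN/2$, even if rotations are allowed.*

**Proof:** Fix a layout. Call a gadget *cheap* if its wires contribute at most $K$ to the cost. It suffices to show that fewer than $N/2$ gadgets are cheap. From now on we consider only the facilities of cheap gadgets, and we assume that there is at least one such gadget.

**Step 1: the needles separate the plates.** The wires of each tower have total length at most $KL$. Every center is within distance $KH+KkL+KL\le3KH$ of the hub. The needles have length $qH>12KH$, so two perpendicular needles would cross. After exchanging the axes if necessary, all needles are horizontal, and each extends past the $x$-coordinates of all the centers.

Let $Y$ be the set of $y$-coordinates of the centers of the needles. The open $y$-range of a plate contains no point of $Y$. A vertical plate would have height $qL>2KL$, so its $y$-range would contain the point of $Y$ given by the preceding needle. Hence all plates are horizontal.

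The plates of one tower have width $qL$, and their centers are within distance $KL$ of one another. Their open $y$-ranges are therefore pairwise disjoint.

**Step 2: each height serves at most one color.** For $b\in[q]$, define
$$
G_b:=\left\{y\in\mathbb R:\ \tfrac14q^{-b}\le\operatorname{dist}(y,Y)\le5Kq^{-b}\right\}.
$$
These sets are pairwise disjoint because $q>20K$.

Call a segment *good* if the wires inside it have total length at most $2K$. At least half of the segments of every tower are good. In a good segment of color $b$, at least half of the $q^b$ plates have their center within distance $4Kq^{-b}$ of the center of the preceding needle. The middle half of the $y$-range of such a plate is contained in $G_b$, and these ranges are disjoint. Thus $G_b$ has measure at least $1/4$ within distance $3K$ of the $y$-coordinate of the first needle of the segment.

**Step 3: each window serves few symbols.** Divide the $y$-axis into *windows* $[gK,(g+1)K)$, $g\in\mathbb Z$. Let $\mathcal L_g$ be the set of colors $b$ for which $G_b\cap[(g-3)K,(g+4)K]$ has measure at least $1/4$. By disjointness, $|\mathcal L_g|\le28K$.

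For a tower with word $\omega$, let $g_p$ be the index of the window containing the first needle of segment $p$. By Step 2, $\omega_p\in\mathcal L_{g_p}$ for every good segment. Moreover,
$$
\sum_{p<L}|g_{p+1}-g_p|\le\frac{KL}{K}+L=2L.
$$
So the lists, reindexed around $g_1$, form a list system that reads $\omega$. This list system depends only on $g_1$. By Lemma 11, the towers whose feet lie in any one window represent fewer than $12q$ distinct symbols.

**Step 4: counting the gadgets.** The anchors lie within distance $KH$ of the hub. Their $y$-coordinates are therefore covered by $2\cdot7^t$ intervals of length $KkL$.

Consider the gadgets anchored in one such interval. All their feet lie in an interval of length $3KkL$, which meets at most $4kL$ windows. By Step 3, these gadgets use at most $48qLk=Bk$ symbols. By Lemma 10, there are at most $12B^32^tk$ of them. The total number of cheap gadgets is thus at most
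$$
24B^314^tk<\tfrac12\,16^tk=N/2,
$$
by the choice of $t$. ∎

**Theorem 3** *Under Hypothesis R, there is a constant $c>0$ such that no deterministic polynomial-time algorithm approximates the UAFLP within a factor $c\log n/\log\log n$ for all large $n$. This holds with or without rotations, and even if all side lengths are integers that are at most $n^4$.*

**Proof:** Since $t=O(\log q)$, there is a constant $C$ with $3t^264^t\le\log^C\nu$ for large $\nu$. By (7), we have $\log n/\log\log n=O(q)$. We can therefore choose $c$ so that $c\log n/\log\log n\le K/34$ for large $\nu$.

Suppose that an algorithm with this ratio exists. Given a formula with $\lceil\nu\log^C\nu\rceil$ clauses, build the instance of Section 5.1 and run the algorithm. Declare the formula unsatisfiable if the resulting cost, before the side lengths are rescaled, exceeds $KN/2$.

By Lemma 9, this never happens for a satisfiable formula. By Lemmata 10 to 12, it happens with probability $1-o(1)$ for a random formula. The running time is $\nu^{O(\log\log\nu)}$, contradicting Hypothesis R. ∎

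### 5.4 Comparison with the Single-Row Problem

Janfaza and Qaempanah [17, Theorem 2] give a deterministic polynomial-time $O(\sqrt{\log n})$-approximation for minimum linear arrangement with nonnegative edge weights. A routine reduction extends it to the lengths that occur in Theorem 3.

**Lemma 13** *The SRFLP with nonnegative weights and polynomially bounded integer lengths $\ell_i$ has a deterministic polynomial-time $O(\sqrt{\log n})$-approximation.*

**Proof:** Replace facility $i$ by $\ell_i$ unit pieces. Join every piece of $i$ to every piece of $j$ with weight $c_{ij}/(\ell_i\ell_j)$. A single-row layout gives a linear arrangement of the pieces with the same cost.

Conversely, given a linear arrangement, choose one piece of each facility independently and uniformly, and order the facilities as their chosen pieces. Condition on the pieces chosen for $i$ and $j$. The expected total length of the facilities between $i$ and $j$ is then at most the distance between those two pieces.

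The expected cost is therefore at most the cost of the arrangement plus $\sum_{i<j}c_{ij}(\ell_i+\ell_j)/2$. The latter sum is at most the optimal single-row cost. The method of conditional expectations removes the randomness. ∎

Theorems 2 and 3 and Lemma 13 together give the following conclusion.

**Corollary 2** *Assume Hypothesis R, and restrict the side lengths to integers that are at most $n^4$. The best deterministic polynomial-time approximation ratio is $O(\sqrt{\log n})$ for the SRFLP. For the UAFLP it is $O(\log^4n)$, and it is not $o(\log n/\log\log n)$.*
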